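\documentclass{article}
\usepackage{amsmath,amssymb,amsthm,fullpage}
\usepackage[shortlabels]{enumitem}

\newtheorem{lem}{Lemma}[section]
\newtheorem{thm}[lem]{Theorem}
\newtheorem{cor}[lem]{Corollary}
\newtheorem{defn}[lem]{Definition}
\renewcommand{\epsilon}{\varepsilon}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\Bin}{\mathrm{Binom}}
\newcommand{\tp}{\mathrm{top}}
\newcommand{\dedit}{\delta^{\mathrm{edit}}}
\newcommand{\drem}{\delta^{\mathrm{rem}}}

\begin{document}

\title{Group-Level DP Guarantees for DP-SGD under\\ Simultaneous Insertions and Deletions}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Ganesh determined the group-level privacy curve of DP-SGD for pairs of datasets in which one contains the other. We show that the curve for deleting $k$ examples also covers any combination of $k$ insertions and deletions. For $T$ rounds with Poisson sampling rate $q<1/k$ and $k\mid T$, this holds at every noise level and every $\epsilon\ge0$, up to an additive term in $\delta$ that is exponentially small in $T/k$. In an explicit range of parameters it holds for all $T$ with no error. For arbitrary parameters it holds after an explicit enlargement of the sensitivity.
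\end{abstract}

\section{Introduction}

DP-SGD takes a dataset $D$, a loss $\ell$ and a starting point $\theta_0$. In each of $T$ rounds it draws a batch $D_i\subseteq D$ and sets
\[
\theta_i=\theta_{i-1}-\eta\Big(\sum_{d\in D_i}\mathsf{clip}(\nabla\ell(\theta_{i-1},d),L)+\xi_i\Big),\qquad \xi_i\sim N(0,\sigma^2L^2\,\mathbb I),
\]
where $\mathsf{clip}(\cdot,L)$ projects onto the ball of radius $L$. All iterates are released. Except in Section~\ref{sec:fixed}, batches are Poisson sampled: each example joins each batch independently with probability $q\in(0,1)$.

The main theorem of Ganesh \cite[Theorem 3.1]{G} concerns a dataset $D'$ obtained from $D$ by only deleting, or only inserting, at most $k$ examples. In the first case the worst pair of output distributions is the $T$-fold product of
\begin{equation}\label{eq:pair}
N(\Bin(k,q),\sigma^2)\quad\text{and}\quad N(0,\sigma^2),
\end{equation}
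and in the second case it is the reversed pair. Group privacy in its usual sense asks for more. It covers all pairs with $|D\setminus D'|+|D'\setminus D|\le k$, such as those that arise when a user withdraws some examples and contributes others. We say that such a pair differs by $k$ \emph{edits}. The best guarantee we know of in this setting is due to Schuchardt, Stoian, Kosmala and G\"unnemann. (Domination is defined in Section~\ref{sec:pld}.)

\begin{lem}[Theorem 3.8 in \cite{SSKG}, composed over $T$ rounds]\label{lem:sskg}
If $|D\setminus D'|\le a$ and $|D'\setminus D|\le b$, the outputs of DP-SGD on $D$ and $D'$ are dominated by the $T$-fold products of $N(\Bin(a,q),\sigma^2)$ and $N(-\Bin(b,q),\sigma^2)$.
\end{lem}

Lemma~\ref{lem:sskg} is tight for each split $a+b=k$, but it does not say which split is worst. It therefore requires $k+1$ numerical compositions, and it does not extend a guarantee computed from \eqref{eq:pair} to $k$ edits. Composition theorems do not settle this, because \eqref{eq:pair} dominates no pair with $b\ge1$. The answer also depends on the noise distribution. Lebeda, Regehr, Kamath and Steinke \cite{LRKS} found that with Laplace noise and $k=1$, insertion can overtake deletion after two rounds. They conjectured that this does not happen with Gaussian noise. The R\'enyi analogue for $k=1$ is proved in \cite{MTZ}.

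We show that the guarantee computed from \eqref{eq:pair} extends to $k$ edits (Theorem~\ref{thm:main}). When $kq<1$ and $k\mid T$, the cost is an additive $2(kqe^{1-kq})^{T/k}$ in $\delta$. This is below $10^{-121}$ for groups of size $10$ in the benchmark of \cite{G}. There is no cost, for any $T$, when $\frac{kq}{1-kq}e^{1+5/(2\sigma^2)}\le\min\{\epsilon,1/3\}$. We also give a bound that holds for all parameters, and an error-free comparison for replacing examples. Our subject is the case $a,b\ge1$, in which both distributions are mixtures. The boundary case $a=0$, which contains the inequality conjectured in \cite{LRKS}, follows along the way, and we claim no novelty for it.

Section~\ref{sec:pld} recalls the accounting tools and proves an inequality for mixtures of Gaussians. Section~\ref{sec:main} proves the main theorem, extends it to fixed batch sizes, and discusses tightness and what remains open. Section~\ref{sec:num} evaluates the bounds.

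\section{Privacy Loss Distributions}\label{sec:pld}

\subsection{Definitions and Lemmas}

We write $\gamma$ for the standard Gaussian measure in any dimension and $Z$ for a sample from it. The scalar density and distribution function are $\varphi$ and $\Phi$. We identify measures with their densities.

\begin{defn}
For $\alpha\ge0$, the \textbf{hockey-stick divergence} of two distributions is
\[
H_\alpha(P,Q)=\sup_F\big(P(F)-\alpha Q(F)\big)=1-\int\min\{P,\alpha Q\}.
\]
The pair $(P,Q)$ \textbf{dominates} $(P',Q')$ if $H_\alpha(P',Q')\le H_\alpha(P,Q)$ for all $\alpha\ge0$.
\end{defn}

A mechanism is $(\epsilon,\delta)$-DP exactly when $H_{e^\epsilon}\le\delta$ for its outputs on every adjacent pair. We use four known facts.

\begin{lem}\label{lem:facts}
\leavevmode
\begin{enumerate}[(a)]
\item \emph{(Composition, \cite[Theorem 10]{ZDW}.)} If round $t$ is dominated by $(P_t,Q_t)$ for every history, the whole transcript is dominated by $(\prod_tP_t,\prod_tQ_t)$.
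\item \emph{(Quasi-convexity, see \cite{G}.)} For probability weights $w_i$, $H_\alpha(\sum_iw_iP_i,\sum_iw_iQ_i)\le\max_iH_\alpha(P_i,Q_i)$.
\item \emph{(Neyman--Pearson.)} If $\gamma(F)=\Phi(t)$, then $\Phi(t-\|v\|)\le\gamma(F-v)\le\Phi(t+\|v\|)$ for every vector $v$.
\item \emph{(Ehrhard \cite{E}.)} For closed convex sets $K_1,K_2$ of positive measure and $s\in(0,1)$,
\[
\Phi^{-1}\big(\gamma(sK_1+(1-s)K_2)\big)\ge s\,\Phi^{-1}(\gamma(K_1))+(1-s)\,\Phi^{-1}(\gamma(K_2)).
\]
\end{enumerate}
\end{lem}

\subsection{High-Level Strategy}

In Lemma~\ref{lem:sskg}, both distributions have a random mean in every round. We reach \eqref{eq:pair} in three steps.
\begin{enumerate}
\item \emph{Separate.} Pass to a more distinguishable pair in which the two random means occupy disjoint sets of rounds.
\item \emph{Transfer.} Move the random mean of the second distribution to the first. This cannot decrease $H_\alpha$ for $\alpha\ge1$. It can for $\alpha<1$, so we apply it once, to the whole transcript.
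\item \emph{Compare.} The second distribution is now a single Gaussian, so the optimal test accepts on a convex set. Use this to replace the sensitivities by independent copies of $\Bin(k,q)$.
\end{enumerate}

\subsection{Mixture of Gaussians Mechanisms}

Put $\mu=1/\sigma$. For a finitely supported random vector $X$, let $P_X$ be the law of $\mu X+Z$, with $Z$ independent of $X$. Up to scaling, $(P_X,\gamma)$ is the mixture of Gaussians (MoG) mechanism of \cite{CGST} with sensitivity $X$. Its likelihood ratio is
\[
R_X(z)=\E\exp\big(\mu\langle X,z\rangle-\mu^2\|X\|^2/2\big).
\]
The next lemma is a two-sided form of the vector-to-scalar reduction in \cite{CGST,SSKG}.

\begin{lem}\label{lem:scalar}
If $\|X'\|$ and $\|W'\|$ are stochastically dominated by scalars $X$ and $W$, then $(P_X,P_{-W})$ dominates $(P_{X'},P_{W'})$.
\end{lem}
\begin{proof}
Let $\gamma(F)=\Phi(t)$. By Lemma~\ref{lem:facts}(c),
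$P_{X'}(F)-\alpha P_{W'}(F)\le\E\Phi(t+\mu X)-\alpha\E\Phi(t-\mu W)$.
The right side equals $P_X([-t,\infty))-\alpha P_{-W}([-t,\infty))$.
\end{proof}

\begin{defn}
A random variable $U$ is \textbf{admissible} if $\E U\le1$ and $U$ has the law of $e^{g(Z)}$ for a convex function $g:\R^n\to\R$, for some $n$.
\end{defn}

Log-sum-exp is convex, so $R_X(Z)$ is admissible. It remains admissible if we drop some, but not all, mixture components, or divide by $\alpha\ge1$.

\begin{lem}\label{lem:window}
Let $U$ be admissible.
\begin{enumerate}[(a)]
\item For every $c>0$, $\ \E[(1-U)\one\{|\ln U|\le c\}]\ge0$.
\item On $(0,\infty)$, the measure $F\mapsto\E[U\one\{\ln U\in F\}]$ has a density $e^{x/2}h(x)$ with $h$ non-increasing.
\end{enumerate}
\end{lem}

For $U=R_X(Z)$, the measure in (b) is the privacy loss distribution of $(P_X,\gamma)$.

\begin{proof}
We first reduce to one dimension by a standard use of Ehrhard's inequality (see e.g.\ \cite{PV}). Write $U=e^{g_0(Z)}$ and define $g(z)=\inf\{x:\gamma(g_0\le x)\ge\Phi(z)\}$ for $z\in\R$. Then $g$ is finite and non-decreasing, and $g$ of a scalar Gaussian has the law of $\ln U$. Since
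\[
s\{g_0\le x_1\}+(1-s)\{g_0\le x_2\}\subseteq\{g_0\le sx_1+(1-s)x_2\},
\]
Lemma~\ref{lem:facts}(d) with $x_i=g(z_i)$ shows that $g$ is convex. If $g$ is constant, then $U\le1$ and both claims are clear. Otherwise $g$ is unbounded above and $\inf g<0$.

(a) Let $I=\{|g|\le c\}$. Since $\int(e^g-1)\varphi\le0$, it suffices to prove either one of
\begin{equation}\label{eq:either}
\int_I(e^g-1)\varphi\le0,\qquad\int_{I^c}(e^g-1)\varphi\ge0.
\end{equation}
If $g\ge-c$ everywhere, the second holds. Otherwise $I=[z_0-r,z_0+r]$ with $g(z_0\pm r)=\pm c$. Let $m=c/r$ and let $\bar g(z)=m(z-z_0)$ be the chord. Convexity gives $g\le\bar g$ on $I$ and $g\ge\bar g$ on $I^c$, so it suffices to prove one of \eqref{eq:either} for $\bar g$. Pair the points $z_0\pm u$ for $u>0$:
\[
(e^{mu}-1)\varphi(z_0+u)+(e^{-mu}-1)\varphi(z_0-u)=(1-e^{-mu})\,\varphi(z_0-u)\,\big(e^{(m-2z_0)u}-1\big).
\]
The sign does not depend on $u$. Hence the first inequality holds if $m\le2z_0$, and the second holds otherwise.

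(b) The function $g$ maps $\{g>0\}$ bijectively onto $(0,\infty)$, with concave inverse. Let $g'$ be its right derivative. The density at $x=g(z)>0$ is $e^x\varphi(z)/g'(z)$, so
\[
h(g(z))=e^{g(z)/2}\varphi(z)/g'(z).
\]
Bounding $g$ below by its tangent at $z$ gives $1\ge\E U\ge\exp(g(z)-zg'(z)+g'(z)^2/2)$. As $g(z)>0$ and $g'(z)>0$, this forces $g'(z)/2\le z$. So $e^{g/2}\varphi$ is non-increasing on $\{g>0\}$, and so is $1/g'$.
\end{proof}

\begin{lem}[Transfer]\label{lem:transfer}
If $U,V$ are independent and admissible and $\alpha\ge1$, then
\[
\E\min\{U,\alpha V\}\ge\E\min\{UV,\alpha\}.
\]
\end{lem}
\begin{proof}
Replacing $U$ by $U/\alpha$, we may take $\alpha=1$. For $u,v>0$ with $M=\max\{|\ln u|,|\ln v|\}>0$,
\[
\min\{u,v\}-\min\{uv,1\}=\frac{(1-u)(1-v)}{e^M-1}.
\]
To check this, assume by symmetry that $M=|\ln u|$. Both sides equal $v-1$ if $u>1$, and $u(1-v)$ if $u<1$.

Let $\chi_c(u)=(1-u)\one\{|\ln u|\le c\}$. Since $1/(e^M-1)=\int_M^\infty e^c(e^c-1)^{-2}dc$, for all $u,v>0$ we get
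\[
\min\{u,v\}-\min\{uv,1\}=\int_0^\infty\chi_c(u)\chi_c(v)\,\frac{e^c\,dc}{(e^c-1)^2}.
\]
For fixed $u,v$ the integrand has one sign, and the left side has absolute value at most $u+1$. So Fubini's theorem applies. By independence and Lemma~\ref{lem:window}(a), $\E[\chi_c(U)\chi_c(V)]\ge0$ for every $c$.
\end{proof}

\begin{cor}\label{cor:transfer}
For independent random vectors $X,W$ and $\alpha\ge1$,
\[
H_\alpha(P_{(X,0)},P_{(0,-W)})\le H_\alpha(P_{(X,W)},\gamma).
\]
Either vector may have dimension zero.
\end{cor}
\begin{proof}
Take $U=R_X(Z)$ and $V=R_W(-Z')$ with $Z,Z'$ independent. The two sides are $1-\E\min\{U,\alpha V\}$ and $1-\E\min\{UV,\alpha\}$.
\end{proof}

\section{Reducing Arbitrary Edits to a Single MoG Mechanism}\label{sec:main}

\subsection{Poisson Sampling}

Write $P^T$ for a $T$-fold product, and define
\[
\delta_T^{a,b}(\epsilon)=H_{e^\epsilon}\big(P_{\Bin(a,q)}^T,P_{-\Bin(b,q)}^T\big),\qquad
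\drem_T=\delta_T^{k,0},\qquad
\dedit_T=\max_{a+b=k}\delta_T^{a,b}.
\]
Here $\drem_T$ is the curve of \eqref{eq:pair}. By Lemma~\ref{lem:sskg}, DP-SGD is $(\epsilon,\dedit_T(\epsilon))$-DP under $k$ edits.

\begin{thm}\label{thm:main}
Let $k,T\ge1$, $q\in(0,1)$, $\sigma>0$ and $\epsilon\ge0$.
\begin{enumerate}[(i)]
\item If $kq<1$ and $k\mid T$, then
\[
\drem_T(\epsilon)\le\dedit_T(\epsilon)\le\drem_T(\epsilon)+2\big(kq\,e^{1-kq}\big)^{T/k}.
\]
\item If $kq<1$ and $\epsilon_0:=\frac{kq}{1-kq}\,e^{1+5/(2\sigma^2)}\le\min\{\epsilon,1/3\}$, then
\[
\dedit_T(\epsilon)=\drem_T(\epsilon).
\]
\item For all parameters, $\dedit_T(\epsilon)\le H_{e^\epsilon}(P_{S^*}^T,\gamma)$, where $S^*\in\{0,\dots,k\}$ is defined by
\[
\Pr[S^*\ge j]=\begin{cases}\min\{1,kq/j\}&\text{for integers }1\le j<kq+1,\\ \Pr[\Bin(k,q)\ge j]&\text{for integers }j\ge kq+1.\end{cases}
\]
\item If $k=2a$ and $T$ is even, then $\delta_T^{a,a}(\epsilon)\le\drem_T(\epsilon)$. That is, replacing $a$ examples is no worse than deleting $2a$.
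\end{enumerate}
\end{thm}

The curve $\dedit_T$ is non-decreasing in $T$. So for general $T$, the upper bound in (i) applies with $T$ rounded up to a multiple of $k$. Throughout the proofs, $\alpha=e^\epsilon$.

\subsubsection*{Proof of (i)}

The lower bound holds by definition. Fix $a+b=k$. If $ab=0$, Corollary~\ref{cor:transfer} gives $\delta_T^{a,b}\le\drem_T$, so assume $a,b\ge1$. Let $X$ and $W$ be independent vectors of $T$ i.i.d.\ $\Bin(a,q)$ and $\Bin(b,q)$ entries, respectively. Put
\[
m=aT/k,\qquad m'=bT/k,\qquad\text{so that } m+m'=T.
\]
We will pack the nonzero entries of $X$ into the first $m$ rounds, and those of $W$ into the last $m'$.

Let $G$ be the event that $X$ has at most $m$ nonzero entries. The sum $\Sigma$ of its entries is $\Bin(km,q)$, so Markov's inequality gives
\[
\Pr[G^c]\le(kq)^m\,\E(kq)^{-\Sigma}=(kq)^m(1-q+1/k)^{km}\le(kq\,e^{1-kq})^m .
\]
Define $G'$ in the same way for $W$ and $m'$. Since $m,m'\ge T/k$ and $kqe^{1-kq}<1$, we have $\Pr[G]\Pr[G']\ge1-\beta$, where $\beta=2(kqe^{1-kq})^{T/k}$.

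\medskip\noindent\emph{Separation.}
Let $\tp_m(x)$ list the $m$ largest entries of $x$, and let $\tilde X$ be $\tp_m(X)$ in uniformly random order. For $z\in\R^m$ set
\[
U(z)=\E\big[\one_G\exp(\mu\langle\tilde X,z\rangle-\mu^2\|\tilde X\|^2/2)\big].
\]
Define $V(z')$ on $\R^{m'}$ from $W$ and $G'$ in the same way. Consider the measures $\tilde P=U(z)\gamma$ and $\tilde Q=V(-z')\gamma$ on $\R^m\times\R^{m'}$.

On $G$, the vector $(\tilde X,0)$ is a rearrangement of $X$. Moreover, the law of $X$ restricted to $G$ is exchangeable. So the average of $\tilde P$ over all permutations of the $T$ coordinates is the law of $\mu X+Z$ restricted to $G$, which is at most $P_X$. Likewise, the average of $\tilde Q$ is at most $P_{-W}$. A minimum of averages is at least the average of the minima. Therefore
\begin{equation}\label{eq:sep}
1-\delta_T^{a,b}(\epsilon)=\int\min\{P_X,\alpha P_{-W}\}\ge\int\min\{\tilde P,\alpha\tilde Q\}=\E_\gamma\min\{U,\alpha V\}.
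\end{equation}

\noindent\emph{Transfer.}
Under $\gamma$, the variables $U$ and $V$ are independent and admissible. Let
\[
F=\{(z,z'):U(z)V(z')>\alpha\},\qquad f(x,w)=P_{(x,w)}(F).
\]
By Lemma~\ref{lem:transfer}, the right side of \eqref{eq:sep} is at least $\E_\gamma[UV]-\E_\gamma[UV\one_F]+\alpha\gamma(F)$. The first term is at least $1-\beta$. The function $f$ is symmetric within each of its two blocks, so
$\E_\gamma[UV\one_F]=\E[\one_G\one_{G'}f(\tp_mX,\tp_{m'}W)]$. Hence
\begin{equation}\label{eq:top}
\delta_T^{a,b}(\epsilon)\le\beta+\E f(\tp_mX,\tp_{m'}W)-\alpha\gamma(F).
\end{equation}

\noindent\emph{Comparison.}
The set $F^c$ is convex, so Lemma~\ref{lem:facts}(d), applied to its translates, shows that $f$ is quasi-convex. The functions $U,V$ are coordinatewise non-decreasing, and hence so is $f$. Thus for fixed $w$,
\[
\psi(x):=f(\tp_mx,w)=\max_{|I|=m}f(x_I,w)
\]
is symmetric and quasi-convex on $\R^T$. We now use a special case of the preservation theorem for Schur-convex functions \cite{PS}, whose short proof we include.

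\begin{lem}\label{lem:merge}
Let $\psi$ be symmetric and quasi-convex, and let $Y$ have independent entries $Y_t\sim\Bin(n_t,q)$. If $i\ne j$ and $n_i\ge n_j\ge1$, then changing $(n_i,n_j)$ to $(n_i+1,n_j-1)$ does not decrease $\E\psi(Y)$.
\end{lem}
\begin{proof}
Let $Y'$ count all trials except the one that moves. The change is $q\,\E[\psi(Y'+e_i)-\psi(Y'+e_j)]$. The bracket changes sign when $Y'_i$ and $Y'_j$ are swapped. It is non-negative when $Y'_i>Y'_j$, because $Y'+e_j$ then lies on the segment joining $Y'+e_i$ to its image under swapping coordinates $i$ and $j$. Finally, for $u>v$ the outcome $(Y_i',Y_j')=(u,v)$ is at least as likely as $(v,u)$, since $\binom{n_i}{u}\binom{n_j-1}{v}\ge\binom{n_i}{v}\binom{n_j-1}{u}$.
\end{proof}

Start from the trial counts $(a,\dots,a)$. While two counts lie strictly between $0$ and $k$, move a trial from the smaller to the larger, breaking ties arbitrarily. The sum of squares increases, so the process stops. The total is $km$, so it stops with $m$ counts equal to $k$ and the rest zero.

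By Lemma~\ref{lem:merge}, replacing $\tp_mX$ in \eqref{eq:top} by $m$ independent copies of $\Bin(k,q)$ does not decrease the expectation. We then do the same for $W$, and obtain
\[
\delta_T^{a,b}(\epsilon)\le\beta+P_{\Bin(k,q)}^T(F)-\alpha\gamma(F)\le\beta+\drem_T(\epsilon).
\]
This proves (i).\qed

\subsubsection*{Proofs of (ii) and (iii)}

These parts use a separation that has no failure event. It is based on pipage rounding \cite{AS}. For $p\in[0,1]^k$, let $S(p)$ be a sum of independent Bernoulli variables with parameters $p_i$. Let $\mathcal P=\{p\in[0,1]^k:\sum_ip_i=kq\}$.

\begin{lem}\label{lem:pipage}
For all parameters,
\[
\dedit_T(\epsilon)\le\max_{p^1,\dots,p^T\in\mathcal P}H_\alpha\Big(\prod_{t=1}^TP_{S(p^t)},\ \gamma\Big).
\]
\end{lem}
\begin{proof}
The maximum exists by continuity and compactness. Fix $a+b=k$. Write $S(p)=X(p)+W(p)$, where $X(p)$ counts the first $a$ trials and $W(p)$ the last $b$.

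Suppose $p_i,p_j\in(0,1)$ for some $i\le a<j$. The line $p+\R(e_i-e_j)$ meets $\mathcal P$ in a segment whose endpoints have fewer fractional entries than $p$. Along this segment only one parameter of $X$ and one parameter of $W$ vary. So both $P_{X(p)}$ and $P_{-W(p)}$ are affine on it.

Start from $(q,\dots,q)$ and iterate. This writes $(P_{\Bin(a,q)},P_{-\Bin(b,q)})$ as a mixture, with common weights, of pairs $(P_{X(p)},P_{-W(p)})$ with $p\in\mathcal P$ in which $W(p)$ or $X(p)$ is constant. By Lemma~\ref{lem:facts}(b), it suffices to bound a product of $T$ such pairs. A translation turns each factor into $(P_{S(p)},\gamma)$ or $(\gamma,P_{-S(p)})$. Now apply Corollary~\ref{cor:transfer}.
\end{proof}

\begin{proof}[Proof of (iii)]
Let $p\in\mathcal P$. Hoeffding \cite[Theorem 4]{H} showed that $\Pr[S(p)\ge j]\le\Pr[\Bin(k,q)\ge j]$ for integers $j\ge kq+1$. For every $j\ge1$, Markov's inequality gives $\Pr[S(p)\ge j]\le\min\{1,kq/j\}$. Applied to the binomial, the latter also shows that the tail defining $S^*$ is non-increasing. So $S^*$ is well defined and stochastically dominates $S(p)$. Combine Lemmas~\ref{lem:pipage}, \ref{lem:scalar} and \ref{lem:facts}(a).
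\end{proof}

\begin{proof}[Proof of (ii)]
We show that replacing two entries of one $p^t$ by their average does not decrease the divergence in Lemma~\ref{lem:pipage}. A maximizer with the least $\sum_t\|p^t\|^2$ must then have all entries equal to $q$, which proves the claim. Put
\[
z^*=3\mu+1/\mu,\qquad\text{so that } e^{\mu z-\mu^2/2}\le e^{1+5\mu^2/2}\text{ for } z\le z^*.
\]

\noindent\emph{Step 1: posterior estimates.}
Let $S$ be any sum of independent Bernoulli variables whose parameters $p_i$ total at most $kq$. Let $\pi_n=\Pr[S=n]$. Given $\mu S+Z=z$, the law of $S$ is $\pi^z_n\propto\pi_ne^{\mu nz-\mu^2n^2/2}$. Call its mean $M(z)$ and its variance $v(z)$. We claim that
\begin{equation}\label{eq:post}
M\le\epsilon_0\le1/3\quad\text{and}\quad M-M^2\le v\le M\qquad\text{on }(-\infty,z^*].
\end{equation}
Indeed, $\pi_n$ is proportional to the $n$th elementary symmetric polynomial in the odds $p_i/(1-p_i)$. By Newton's inequalities, $(n+1)\pi_{n+1}/\pi_n$ is non-increasing on the support of $S$. Its value at $n=0$ is the sum of the odds, which is at most $kq/(1-kq)$. So $r_n=(n+1)\pi^z_{n+1}/\pi^z_n$ is non-increasing and at most $\epsilon_0$.

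Under $\pi^z$ we have $M=\E r_S\le\epsilon_0$. Chebyshev's association inequality gives $\E[S(S-1)]=\E[Sr_S]\le M^2$, that is, $v\le M$. The bound $v\ge M-M^2$ follows from $S^2\ge S$. This proves \eqref{eq:post}.

Now fix a round $t$, and write $p=p^t$, $\lambda=\ln R_{S(p)}$ and $\omega=\lambda'e^{-\lambda/2}$. Then $\lambda'=\mu M>0$ and $\lambda''=\mu^2v$, so $\omega'/\omega=\mu(v/M-M/2)$. By \eqref{eq:post},
\begin{equation}\label{eq:omega}
\mu/2\le\omega'/\omega\le\mu\qquad\text{on }(-\infty,z^*].
\end{equation}
Using $S^2\ge S$ again, $R_{S(p)}(z^*)\le\prod_i(1+p_ie^{1+5\mu^2/2})$. Hence $\lambda(z^*)\le\epsilon_0\le\epsilon$.

\medskip\noindent\emph{Step 2: the effect of averaging.}
Let $Y$ be the log-likelihood ratio of the other rounds ($Y=0$ if $T=1$). The optimal event before averaging is
\[
F=\{\lambda(z_t)+Y>\epsilon\}=\{z_t>\tau\},\qquad\tau=\lambda^{-1}(\epsilon-Y),
\]
where $\tau=-\infty$ if $\epsilon-Y\le\inf\lambda$. We keep $F$ fixed, and give $Y$ its law under the first distribution.

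Let $S'$ count the trials of round $t$ other than $i$ and $j$. With $p_i+p_j$ fixed, the probability of $F$ under the first distribution is affine in $p_ip_j$, with slope
\[
\Delta=\E\big[\Phi(\mu(S'+2)-\tau)-2\Phi(\mu(S'+1)-\tau)+\Phi(\mu S'-\tau)\big]=-\mu^2\,\E\kappa'(\tau).
\]
Here $\kappa(z)=\E\varphi(z-\mu J)$, where $J=S'+u_1+u_2$ with $u_1,u_2$ independent and uniform on $[0,1]$, and $\kappa'(-\infty)=0$. Averaging does not decrease $p_ip_j$, so it remains to prove $\Delta\ge0$.

\medskip\noindent\emph{Step 3: a weighted integral.}
We show that
\begin{equation}\label{eq:int}
\int_{-\infty}^{z^*}(-\kappa')\,\omega\ge0.
\end{equation}
By \eqref{eq:omega}, $\omega'(z^*-u)\ge\frac\mu2e^{-\mu u}\omega(z^*)$ for $u\ge0$. Integration by parts therefore bounds the integral below by
\begin{equation}\label{eq:bracket}
\omega(z^*)\Big(\frac\mu2\int_0^\infty\kappa(z^*-u)e^{-\mu u}du-\kappa(z^*)\Big).
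\end{equation}
Let $\mathcal I(x)=\int_0^\infty e^{xu-u^2/2}du$. Then
\[
\int_0^\infty\kappa(z^*-u)e^{-\mu u}du=\E\big[\varphi(z^*-\mu J)\,\mathcal I(z^*-\mu J-\mu)\big].
\]
For $x\ge0$, the bound $e^{x^2/2}\ge\sqrt e\,x$ gives
\[
\mathcal I(x)=e^{x^2/2}\Big(\sqrt{\pi/2}+\int_0^xe^{-u^2/2}du\Big)\ge\big(\sqrt{\pi e/2}+1\big)x\ge3x.
\]
On $\{S'=0\}$ we have $J\le2$, so $\mathcal I(z^*-\mu J-\mu)\ge3/\mu$. Next, condition on $u_1+u_2$ and apply \eqref{eq:post} to $S'$ at the point $z^*-\mu(u_1+u_2)$. The posterior probability of $S'=0$ is at least $2/3$, so
\[
\E\big[\one\{S'=0\}\varphi(z^*-\mu J)\big]\ge\tfrac23\kappa(z^*).
\]
The integral in \eqref{eq:bracket} is thus at least $2\kappa(z^*)/\mu$, which proves \eqref{eq:int}.

\medskip\noindent\emph{Step 4: the sign of $\Delta$.}
The mass function of $S'$ is log-concave, and the density of $J$ is a shifted linear interpolation of it. So this density is unimodal. Convolution with a Gaussian preserves unimodality \cite{I}, so $\kappa$ has a mode $z_0$ with $\kappa'\ge0$ to its left and $\kappa'\le0$ to its right. We must have $z_0<z^*$, since otherwise the integral in \eqref{eq:int} would be negative.

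For $z<z^*$ we have $\epsilon-\lambda(z)>0$. By Lemma~\ref{lem:window}(b), $\tau$ has density $\omega\tilde h$ on $(-\infty,z^*)$, where $\tilde h(z)=e^{\epsilon/2}h(\epsilon-\lambda(z))$ is non-negative and non-decreasing. Since $-\kappa'\ge0$ on $[z^*,\infty)$,
\[
\Delta/\mu^2\ge\int_{-\infty}^{z^*}(-\kappa')\,\omega\tilde h\ge\tilde h(z_0)\int_{-\infty}^{z^*}(-\kappa')\,\omega\ge0.\qedhere
\]
\end{proof}

\subsubsection*{Proof of (iv)}

Here we separate two rounds at a time, by an argument in the style of Lehmann's comparison of experiments \cite{Le}. Let $X_1,X_2$ be independent $\Bin(a,q)$ variables and let $S=X_1+X_2$. We claim that
\[
(P_{(S,0)},P_{(0,-S)})\quad\text{dominates}\quad(P_{(X_1,X_2)},P_{-(X_1,X_2)}).
\]
Given this, (iv) follows by composing $T/2$ copies and applying Corollary~\ref{cor:transfer}.

To prove the claim, let $\alpha\ge0$ be arbitrary. Use the coordinates $s=(z_1+z_2)/\sqrt2$ and $y=(z_1-z_2)/\sqrt2$, and put $\nu=\mu/\sqrt2$ and $\pi_n=\Pr[S=n]$. Let $K_n$ be the density of $\nu(X_1-X_2)+Z$ given $S=n$, which is symmetric. Then
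\[
P_{(X_1,X_2)}-\alpha P_{-(X_1,X_2)}=\sum_nc_n(s)K_n(y),\qquad c_n(s)=\pi_n\big(\varphi(s-\nu n)-\alpha\varphi(s+\nu n)\big).
\]
The same formula gives $P_{(S,0)}-\alpha P_{(0,-S)}$ when $K_n$ is replaced by $K'_n=N(\nu n,1)$. So it suffices to find, for each $s$ and each set $F\subseteq\R$, a set $F'$ with
\begin{equation}\label{eq:leh}
\sum_nc_n(s)K_n(F)\le\sum_nc_n(s)K'_n(F').
\end{equation}

If $F$ is null or conull, take $F'=F$. Otherwise let $t_n=\Phi^{-1}(K_n(F))$. Given $S=n$, the successes form a uniform $n$-subset of the $2a$ trials. Adding a uniformly chosen new success changes $X_1-X_2$ by $\pm1$. Lemma~\ref{lem:facts}(c), with Jensen's inequality for the concave map $x\mapsto\Phi(\Phi^{-1}(x)+\nu)$, then gives $|t_{n+1}-t_n|\le\nu$.

The coefficient $c_n(s)$ has the sign of $e^{2\nu ns}-\alpha$. If $s\ge0$, choose $n_0\in\{0,\dots,2a\}$ with $c_n\le0$ for $n<n_0$ and $c_n\ge0$ for $n>n_0$. Let $F'$ be the half-line with $K_n'(F')=\Phi(t_{n_0}+\nu(n-n_0))$ for all $n$. Then \eqref{eq:leh} holds term by term. If $s<0$ the signs are reversed, and we use the half-line with $K_n'(F')=\Phi(t_{n_0}-\nu(n-n_0))$.\qed

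\subsection{Fixed Batch Size Sampling}\label{sec:fixed}

Now let each batch be an independent uniform subset of size $B$.

\begin{cor}\label{cor:fixed}
Suppose $D,D'$ differ by $k$ edits and $|D\cap D'|\ge n\ge B$. Then $H_{e^\epsilon}$ between the outputs of DP-SGD on $D$ and $D'$ is at most $\dedit_T(\epsilon)$, evaluated at $q=B/(n+1)$ and noise multiplier $\sigma/2$. In particular, the upper bounds in Theorem~\ref{thm:main}(i)--(iii) apply with these parameters.
\end{cor}
\begin{proof}
We apply the coupling of \cite{G} to both datasets. Draw an ordered uniform batch from $D\cap D'$. To get a batch from $D$, replace its first $X$ entries by a uniform $X$-subset of $D\setminus D'$. Here $X$ has the hypergeometric law of the number of examples of $D\setminus D'$ in a uniform batch from $D$. Do the same for $D'$, with a count $W$.

Fix the previous iterate and the common batch. After centering and scaling, the two updates have laws $P_{X'}$ and $P_{W'}$ with $\|X'\|\le2X$ and $\|W'\|\le2W$. If we expose the examples of $D\setminus D'$ one at a time, each lies in a uniform batch from $D$ with conditional probability at most $B/(n+1)$. So $X$ is stochastically dominated by $\Bin(|D\setminus D'|,q)$, and similarly for $W$. Lemmas~\ref{lem:scalar} and \ref{lem:facts}(a,b) finish the proof, since doubling the sensitivity is the same as halving $\sigma$.
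\end{proof}

\subsection{Tightness}

Take $L=1$ and one-dimensional linear losses. Give gradient $-1$ to the $a$ examples of $D\setminus D'$, gradient $1$ to the $b$ examples of $D'\setminus D$, and gradient $0$ to the rest. Up to scaling, the increments of DP-SGD then have exactly the laws in Lemma~\ref{lem:sskg}. So $\dedit_T$ is the true worst-case curve under $k$ edits. Theorem~\ref{thm:main}(ii) identifies it exactly, and (i) identifies it up to the stated additive term.

The sensitivity $S^*$ in (iii) stochastically dominates $\Bin(k,q)$ and has the same tail from $kq+1$ onward. If $kq\le1$, it differs from the binomial only by moving mass $kq-1+(1-q)^k\le(kq)^2/2$ from $0$ to $1$. In general it is stochastically dominated by $\max\{\Bin(k,q),\lceil kq\rceil\}$, so $\E S^*\le kq+1+\sqrt{kq}/2$. Thus $\E S^*/(kq)\to1$ both as $kq\to0$ and as $kq\to\infty$.

For fixed batch sizes, the instance in \cite{G} has sensitivity equal to twice a hypergeometric variable. When $B\ge k$, that variable stochastically dominates $\Bin(k,\frac{B-k}{n+k})$, by the exposure argument above. So whenever (i) or (ii) applies, the only further loss in Corollary~\ref{cor:fixed} is the change of sampling rate from $\frac{B-k}{n+k}$ to $\frac{B}{n+1}$.

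We conjecture that $\dedit_T(\epsilon)=\drem_T(\epsilon)$ for all parameters and all $\epsilon\ge0$. We have not proved this. In particular, for $kq\ge1$ and unequal $a,b\ge1$, our only bound is (iii).

\section{Numerical Examples}\label{sec:num}

We evaluate the formulas of Theorem~\ref{thm:main} in the benchmark of \cite{G}, which has $T=2000$ and $q=1/100$. The additive term in (i) does not depend on $\sigma$ or $\epsilon$:
\begin{center}
\begin{tabular}{l|cccc}
group size $k$&$10$&$20$&$25$&$50$\\\hline
additive term is below&$10^{-121}$&$10^{-34}$&$10^{-21}$&$10^{-3}$
\end{tabular}
\end{center}
At the benchmark's $\delta=10^{-6}$, the term is negligible in the first three columns and too large in the last. Part (ii) gives exact equality, for every $T$ and every $\epsilon\ge1/3$, when $\sigma\ge2$ and $k\le6$, and also when $\sigma\ge4$ and $k\le9$. For $k=9$ and arbitrary $\sigma$ and $T$, part (iii) gives a guarantee under $k$ edits from a single MoG computation, after moving less than $0.0036$ of probability from sensitivity $0$ to sensitivity $1$.

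\end{document}
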